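\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Jac}{Jac}

\title{A short proof of optimal generative estimation\\ on an unknown manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
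\maketitle

\begin{abstract}
The main theorem of St\'ephanovitch (2025) provides a tractable generative estimator of a smooth density on an unknown closed $d$-dimensional manifold. The estimator is as regular as its target, and it is minimax optimal up to logarithms for all $\gamma$-H\"older Integral Probability Metrics (IPMs) with $\gamma\ge1$. We give a short, self-contained proof of this theorem, using a simplified generative model. A local Taylor expansion replaces the interpolation theorem behind the original argument, and neither transport maps nor entropy bounds are needed. The conclusion is also stronger: the estimator is regular for every sample, and its rate has no logarithmic factor unless $\gamma=d/2$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{From local moments to statistical estimation}

Suppose that $n$ points are drawn from a $\beta$-smooth density on an unknown $(\beta+1)$-smooth closed $d$-dimensional submanifold of $\R^p$. \citet[Theorems 1 and 5]{S25} obtains, from a finite-dimensional adversarial problem, an estimator that
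\begin{itemize}
\item[(i)] is carried by a $(\beta+1)$-smooth closed submanifold, with high probability,
\item[(ii)] has a $\beta$-smooth density, bounded below, on that submanifold,
\item[(iii)] converges at the rate $n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-1/2}$, up to logarithms, in every $\gamma$-H\"older IPM with $\gamma\geq1$,
\item[(iv)] is cheap to sample from.
\end{itemize}
We prove the existence of such an estimator from three elementary observations.

The first concerns the comparison of metrics. In a ball of radius $t$, two measures of the model are carried by graphs $y=g(u)$ and $y=\bar g(u)$ over a common plane, with densities $a$ and $\bar a$. Their difference on Lipschitz functions supported in the ball is controlled by $t(a-\bar a)$ and $ag-\bar a\bar g$. Both are polynomials up to $O(t^{\beta+1})$, and the size of a polynomial is detected by a smooth test function. This replaces the interpolation theorem of \citet{S24}, which the original proof imports.

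The second concerns the geometry. Graphs that nearly agree, and whose points all lie near the centre of some graph, glue into a closed manifold. This statement does not involve the target. We therefore need no preliminary rate of convergence and no bound on the Hausdorff distance to the true support.

The third concerns the statistics. If the discriminators are B-splines at one dyadic scale at a time, the adversarial loss is an explicit distance between smoothed histograms. A variance computation bounds its fluctuations. The generators are integrated on a fixed grid, so the complexity of their class plays no role.

Our estimator keeps the architecture of \citet{S25}: several charts, a gluing map, and discriminators of smoothness $d/2$. It differs in that the charts are graphs, whose inverses are linear projections, the latent variable is reweighted rather than transported, and splines replace wavelets. We prove the existence theorem, with all its conclusions, for this estimator. We do not re-analyse the particular wavelet program of that paper.

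\subsection{Related works}

\subsubsection{Gluing local charts}
The composition of cut-off projections in \eqref{eq:F} below comes from \citet{FIKLN}. Its use in a generative model is due to \citet{S25}. So are the consistency constraint between charts and the idea of upgrading it from a $C^0$ to a $C^1$ bound. Mixtures of charts built on a partition of unity appear in \citet{TY23}.

\subsubsection{Minimax estimation on an unknown manifold}
\begin{itemize}
\item \citet{Divol} finds the Wasserstein rates. \citet{TY23} find the rate for each H\"older IPM, up to logarithms. \citet{TY25} extend this to conditional distributions, with an estimator that treats coarse and fine scales separately and serves all $\gamma>0$.
\item \citet{SAL} prove that a Wasserstein GAN is optimal when the manifold is an embedded torus. They introduce an interpolation inequality between IPMs for measures with different supports.
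\item \citet{S24} extends this inequality to all closed manifolds, using a global diffeomorphism between the supports and Besov space estimates. It follows there that projecting the empirical measure on the whole model, in the IPM of smoothness $d/2$, is optimal for all $\gamma\ge1$ up to logarithms. That projection is an infinite-dimensional problem. From this work and \citet{S25} we take the critical smoothness $d/2$, and the idea of bounding the truncation error of a discriminator by its Lipschitz norm times the Wasserstein distance.
\item \citet{TS26} pass from a loss at one Gaussian smoothing scale to the optimal $W_2$ rate, for $\beta>2$, $d>2$ and a fixed latent manifold. Proposition~\ref{prop:key} below has a similar purpose.
\end{itemize}
Our multiscale bound on the empirical measure follows \citet{Dudley} and \citet{WB}. The last step is the usual argument for minimum distance estimators \citep{Yatracos}.

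\section{Setting and main result}

\subsection{H\"older spaces, IPMs and notations}\label{sec:notation}

For $s=k+\alpha$ with $k\ge0$ an integer and $\alpha\in(0,1]$, set
\[
\|f\|_0=\sup|f|,\qquad
\|f\|_s=\max_{l\le k}\|\nabla^lf\|_0+\sup_{x\ne y}\frac{|\nabla^kf(x)-\nabla^kf(y)|}{|x-y|^\alpha}.
\]
We write $\mu(f)=\int f\,d\mu$ and $d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\mu(f)-\nu(f)|$. The H\"older IPM $d_\gamma$ corresponds to $\mathcal F=\{f:\R^p\to\R,\ \|f\|_\gamma\le1\}$. For integer $s$ we are using $C^{s-1,1}$, which contains $C^s$. Our results hold under either convention, because the estimator is built from functions of class $C^{\lceil\beta\rceil+2}$.

Balls $B(x,t)$ are open, $G_\#$ denotes push-forward, and $\Jac G=\det(\nabla G^\top\nabla G)^{1/2}$. In every dimension, $\chi$ is a fixed smooth radial function with values in $[0,1]$, equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Positive constants $c,C$ depend only on $p,d,\beta,K$ and on any parameter shown as a subscript.

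For $s\geq 1$, bounds on $\|\cdot\|_s$ pass to products, to compositions with Lipschitz inner map, and to reciprocals of functions bounded below. We also use the inverse function theorem in the following form.
\begin{itemize}
\item[(Inv)] Let $\tau-\Id$ be $\kappa$-Lipschitz on $B(u_0,\rho)\subset\R^d$, with $\kappa\le1/2$. Then $\tau$ is injective, its image is open and contains $B(\tau(u_0),(1-\kappa)\rho)$, and $\tau^{-1}$ is $2$-Lipschitz, with $\|\tau^{-1}\|_{\beta+1}$ bounded in terms of $\|\tau\|_{\beta+1}$ and the ball.
\end{itemize}
After composition with $\nabla\tau(u_0)^{-1}$, this applies on a ball $B(u_0,c)$ whenever $\|\tau\|_{\beta+1}\le C$ and $|\nabla\tau(u_0)^{-1}|\le C$.

\subsection{Assumptions}

The model is that of \citet{S25}. Fix $\beta>1$, $K>1$ and integers $p>d\ge2$. Let $\M\subset\R^p$ be a compact $d$-dimensional submanifold without boundary. For $x\in\M$, let $\phi_x(x')$ be the orthogonal projection of $x'-x$ on the tangent space $T_x\M$.

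\begin{definition}[Manifold regularity]\label{def:man}
$\M$ satisfies the $(\beta+1,K)$-manifold condition if $\M\subset B(0,K)$ and, for each $x\in\M$, the restriction of $\phi_x$ to $\M\cap B(x,1/K)$ is a diffeomorphism onto its image, with $\|\phi_x^{-1}\|_{\beta+1}\le K$.
\end{definition}

\begin{definition}[Density regularity]\label{def:dens}
A probability measure on $\M$ satisfies the $(\beta,K)$-density condition if it has a density $f\ge1/K$ with respect to the volume measure, with $\|f\circ\phi_x^{-1}\|_\beta\le K$ for all $x\in\M$.
\end{definition}

Other usual definitions of these norms only change $K$. Let $\PP(K)$ be the set of probability measures that satisfy both conditions for some $\M$.

\begin{assumption}[Statistical model]\label{ass}
The observations $X_1,\dots,X_n$ are independent with law $\mu^\star\in\PP(K)$.
\end{assumption}

We write $\M^\star$ for the support of $\mu^\star$ and $\mu_n$ for the empirical measure.

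\subsection{Main result}

\begin{theorem}[Short version of Theorem~\ref{thm:main}]\label{thm:short}
There are constants $K',C,n_0$ and a tractable generative estimator $\hat\mu$ such that, under Assumption~\ref{ass} and for $n\ge n_0$, we have $\hat\mu\in\PP(K')$ for every sample, and for all $\gamma\ge1$
\begin{equation}\label{eq:rate}
\E\,d_\gamma(\hat\mu,\mu^\star)\le C\min\Big(\log n,\ 1+\frac1{|\gamma-d/2|}\Big)\Big(n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-1/2}\Big).
\end{equation}
\end{theorem}

As in \citet{S25}, \emph{tractable} means that $\hat\mu$ minimizes an explicit loss over polynomially many parameters. In both works the problem is non-convex, and no running time is claimed for its global minimization. \emph{Generative} means here that an exact draw from $\hat\mu$ takes $O(1)$ expected operations. Section~\ref{sec:cost} gives the details.

In Theorem 5 of \citet{S25}, the rate carries a factor $\log(n)^{C}$ for every $\gamma$. The regularity holds there with high probability, and its constant grows logarithmically when $\beta$ is an integer.

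\section{Construction of the estimator}

\subsection{Properties of the data distribution}

All we need from the model is that its measures are locally smooth densities on graphs.

\begin{lemma}\label{lem:graph}
There is a constant $r_0>0$ with the following property. Let $\mu\in\PP(K)$ have support $\M$, and let $x\in\M$. Let $(u,y)\in\R^d\times\R^{p-d}$ be orthonormal coordinates with origin $x$, such that $|y|\le|u|$ on $T_x\M$. Then there are a map $G(u)=(u,g(u))$ from $B(0,r_0)$ into $\M$, whose image contains $\M\cap B(x,r_0)$, and a function $a>0$, such that
\[
\mu=G_\#(a\,du)\ \text{ on }B(x,r_0),\qquad \|g\|_{\beta+1}+\|a\|_\beta+\|1/a\|_0\le C.
\]
Moreover, for $t\le1$, $\M$ is covered by $Ct^{-d}$ balls of radius $t$ centred on $\M$.
\end{lemma}

The proof is in Section~\ref{app:tech}.

\subsection{Spline parametrization}

Let $\ell=\lceil\beta\rceil+d+1$. On $\R^d$ or $\R^p$, let $\psi$ be the tensor product of cardinal B-splines of degree $\ell$. It is a nonnegative, compactly supported, piecewise polynomial function of class $C^{\ell-1}$. For $j\geq0$ and integer vectors $k$, put $\psi_{jk}(x)=\psi(2^jx-k)$, and let $V_j$ be the space of all sums $\sum_kc_k\psi_{jk}$. We use the following classical facts (\citealp[Chapters 4 and 12]{Schumaker}; \citealp[Section 4]{DP}). We have $\sum_k\psi_{jk}=1$ and $V_j\subset V_{j+1}$. The space $V_j$ contains the polynomials of degree at most $\ell$. There is a linear projector $Q_j$ from the continuous functions onto $V_j$ of the form
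\begin{equation}\label{eq:Q}
Q_jf=\sum_k\lambda_{jk}(f)\psi_{jk},\qquad|\lambda_{jk}(f)|\le C\sup_{\supp\psi_{jk}}|f|.
\end{equation}
These facts give the usual Jackson estimate, whose proof is recalled in Section~\ref{app:tech}.

\begin{lemma}\label{lem:jackson}
For $1\le s\le\ell-1$ and $0\le s'\le s$, we have $\|f-Q_jf\|_{s'}\le C2^{-j(s-s')}\|f\|_s$.
\end{lemma}

The discriminators and the generators will use the respective resolutions
\[
J=\Big\lceil\frac{\log_2n}{2\beta+d}\Big\rceil,\qquad J'=\Big\lceil\frac{\log_2n}{2\beta}\Big\rceil.
\]
Let $W$ be the span of the splines $\psi_{J'k}$ on $\R^d$ whose support meets the unit ball.

\subsection{Generator and discriminator classes}

The construction uses four constants that do not depend on $n$. The constants $r,m,L$ are fixed by Proposition~\ref{prop:approx}, and then $\epsilon$ is fixed by Proposition~\ref{prop:regular}.

\paragraph{Charts and gluing.}
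A parameter is a family $\theta=(z_i,O_i,g_i,b_i)_{i\le m}$, where $z_i\in\R^p$, $O_i$ is an orthogonal $p\times p$ matrix, $g_i\in W^{p-d}$ and $b_i\in W$. Put $G_i(u)=z_i+O_i(u,g_i(u))$. Let $\pi_i(x)$ consist of the first $d$ coordinates of $O_i^\top(x-z_i)$, so that $\pi_i\circ G_i=\Id$. Define
\begin{equation}\label{eq:F}
F_i(x)=x+\chi\Big(\frac{x-z_i}{7r}\Big)\big(G_i(\pi_i(x))-x\big),\qquad F=F_m\circ\dots\circ F_1,\qquad\Phi_i=F\circ G_i.
\end{equation}
The latent space is $U=B(0,11r)\subset\R^d$, and $\Sigma=\bigcup_iG_i(\overline U)$ is the union of the unglued patches. Let $\Theta$ be the set of parameters such that, for all $i$,
\begin{itemize}
\item[(C1)] $|z_i|\le K$, $\|g_i\|_{\beta+1}\le L$ and $\|b_i\|_\beta\le L$;
\item[(C2)] $|g_i|\le r$ and $b_i\ge1/L$ on $\overline U$;
\item[(C3)] $|F_i(x)-x|\le\epsilon$ and $\min_j|x-z_j|\le r$ for every $x\in\Sigma$.
\end{itemize}
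The weight $\omega(u)=\chi(u/5r)$ equals $1$ on $B(0,5r)$ and has compact support in $U$. The measure generated by $\theta\in\Theta$ is
\[
\mu_\theta=\frac1{Z_\theta}\sum_{i=1}^m(\Phi_i)_\#(\omega b_i\,du),\qquad Z_\theta=\sum_{i=1}^m\int\omega b_i\,du\in[c,C].
\]
Let $\tilde\mu_\theta$ be the finitely supported probability measure obtained when $du$ is replaced, in both formulas, by a mass $\delta^d$ at each point of $\delta\Z^d$, where $\delta=n^{-1/\min(2\beta,d)}$.

\paragraph{Adversarial training.}
The discriminators are the following splines on $\R^p$:
\[
\D=\Big\{2^{-jd/2}\sum_kc_k\psi_{jk}\ :\ 0\le j\le J,\ |c_k|\le1\Big\}.
\]
By scaling, $\|D\|_{d/2}\le C$ for $D\in\D$. Hence
\begin{equation}\label{eq:Dle}
d_\D\le Cd_s\qquad\text{for }1\le s\le d/2.
\end{equation}
The maximization over $\D$ is explicit, and gives the loss
\[
\mathcal L_n(\theta)=d_\D(\tilde\mu_\theta,\mu_n)=\max_{j\le J}\ 2^{-jd/2}\sum_k\big|\tilde\mu_\theta(\psi_{jk})-\mu_n(\psi_{jk})\big|.
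\]
The estimator is
\begin{equation}\label{eq:est}
\hat\mu=\mu_{\hat\theta},\qquad\text{where }\hat\theta\in\Theta\text{ and }\mathcal L_n(\hat\theta)\le\inf_\Theta\mathcal L_n+n^{-1/2}.
\end{equation}
Any measurable choice of $\hat\theta$ is allowed. Since $\mathcal L_n$ is continuous, the first suitable term of a fixed dense sequence in $\Theta$ is one such choice.

\subsection{Sampling and computational cost}\label{sec:cost}

To sample from $\mu_\theta$:
\begin{enumerate}
\item Draw $i$ uniformly in $\{1,\dots,m\}$ and $u$ uniformly in $U$.
\item With probability $\omega(u)b_i(u)/L$, return $\Phi_i(u)$. Otherwise start again.
\end{enumerate}
A trial succeeds with probability at least $(5/11)^dL^{-2}$. It costs $O(1)$ operations, since only boundedly many B-splines of a given level are nonzero at any point.

Put $N=n\vee n^{d/(2\beta)}$. The parameter has $O(N)$ real coordinates and $\tilde\mu_\theta$ has $O(N)$ atoms. Computing $\mathcal L_n(\theta)$, inner maximization included, takes $O(N\log n)$ evaluations of $\psi$ and $\chi$. The constraints need only be imposed on a grid with $O(N)$ nodes, as shown in Section~\ref{app:grid}. None of these exponents depends on $p$.

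For comparison, the program of \citet{S25} has $N'=n\vee n^{(2\beta+d)/(4\beta+2)}$ latent points and of order $(N')^{p/(2\beta+d)}$ coefficients. Our $N$ is at most the larger of these two numbers when $d\le2\beta$ or $p\ge3d$, and at most its cube in all cases.

\section{Proof of the minimax optimality}

This section states the steps and derives the theorem from them. Their proofs are in the appendices.

\subsection{Regularity properties of the estimator}

\begin{proposition}\label{prop:regular}
Given $r,m,L$, there are $\epsilon>0$ and $K'\geq K$, independent of $n$, such that $\mu_\theta\in\PP(K')$ for all $\theta\in\Theta$.
\end{proposition}

The proof is in Section~\ref{app:regular}. It uses only (C1)--(C3), so it also applies to parameters that do not minimize the loss.

\subsection{Comparison of the metrics}

The next result is the core of the argument. When two measures of the model are compared, a Lipschitz test function can be traded for one that is smooth at scale $t$, at a cost $t^{\beta+1}$. Mollification alone would cost $t$.

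\begin{proposition}\label{prop:key}
Let $\mu,\nu\in\PP(K)$, $\|D\|_1\le1$ and $t>0$. There is a function $\tilde D$, with $\|\tilde D\|_s\le C_st^{1-s}$ for all $s\ge1$, such that
\[
(\mu-\nu)(D)\le(\mu-\nu)(\tilde D)+Ct^{\beta+1}.
\]
\end{proposition}

The proof is in Section~\ref{app:key}. As a consequence, $d_\D$ controls all the H\"older IPMs on the model. Put
\[
h=2^{-J},\qquad S_\gamma=\sum_{j=0}^J2^{j(d/2-\gamma)}.
\]

\begin{proposition}\label{prop:compare}
For all $\mu,\nu\in\PP(K)$ and $\gamma\ge1$, we have $d_\gamma(\mu,\nu)\le CS_\gamma\big(d_\D(\mu,\nu)+h^{\beta+d/2}\big)$.
\end{proposition}

The proof is in Section~\ref{app:compare}. Since $h^{\beta+d/2}\le n^{-1/2}$, it remains to show that $d_\D(\hat\mu,\mu^\star)$ is of order $n^{-1/2}$.

\subsection{Statistical bounds}

\subsubsection{Well-posedness, bias and variance}

\begin{proposition}\label{prop:approx}
There are constants $r,m,L,C$ such that, for any $\epsilon>0$, $n\ge n_0(\epsilon)$ and $\mu^\star\in\PP(K)$, some $\theta^\star\in\Theta$ satisfies $d_1(\mu_{\theta^\star},\mu^\star)\le Cn^{-1/2}$.
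\end{proposition}

In particular $\Theta$ is not empty. The proof is in Section~\ref{app:approx}. The two discretization errors have the same order, as we show in Section~\ref{app:disc}.

\begin{lemma}\label{lem:disc}
We have $d_\D(\tilde\mu_\theta,\mu_\theta)\le Cn^{-1/2}$ for all $\theta\in\Theta$, and $\E\,d_\D(\mu_n,\mu^\star)\le Cn^{-1/2}$.
\end{lemma}

\subsubsection{Minimax bounds}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} and for $n\ge n_0$, the estimator \eqref{eq:est} belongs to $\PP(K')$ for every sample, and
\[
\E\Big[\sup_{\gamma\ge1}\frac{d_\gamma(\hat\mu,\mu^\star)}{S_\gamma}\Big]\le Cn^{-1/2}.
\]
In particular \eqref{eq:rate} holds. The constants $K',C,n_0$ depend only on $p,d,\beta,K$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:regular} gives $\hat\mu\in\PP(K')$. Put $\Delta=d_\D(\mu_n,\mu^\star)$. By the triangle inequality, Lemma~\ref{lem:disc}, \eqref{eq:est}, Proposition~\ref{prop:approx} and \eqref{eq:Dle},
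\[
d_\D(\hat\mu,\mu^\star)\le\mathcal L_n(\hat\theta)+\Delta+Cn^{-1/2}\le\mathcal L_n(\theta^\star)+\Delta+Cn^{-1/2}\le2\Delta+Cn^{-1/2}.
\]
Proposition~\ref{prop:compare}, applied in $\PP(K')$, gives $d_\gamma(\hat\mu,\mu^\star)\le CS_\gamma(\Delta+n^{-1/2})$ for all $\gamma\ge1$. By Lemma~\ref{lem:disc}, $\E\Delta\le Cn^{-1/2}$.

Finally, the geometric sum $S_\gamma$ is at most $C\min(J+1,1+|\gamma-d/2|^{-1})$ times its largest term $h^{\gamma-d/2}\vee1$. For $\gamma\le d/2$ we have $n^{-1/2}h^{\gamma-d/2}\le Cn^{-(\beta+\gamma)/(2\beta+d)}$. This gives \eqref{eq:rate}.
\end{proof}

The matching lower bound is due to \citet{TY23}. It requires $K$ to be large enough, since the model can otherwise be empty. Section~\ref{app:lower} recalls the standard proof.

\begin{proposition}\label{prop:lower}
If $K\ge K_0(p,d,\beta)$ and $\gamma\geq1$, every estimator $\hat\nu$ satisfies
\[
\sup_{\mu^\star\in\PP(K)}\E\,d_\gamma(\hat\nu,\mu^\star)\ge c_\gamma\big(n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-1/2}\big).
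\]
\end{proposition}

Thus $\hat\mu$ is minimax optimal up to a constant for each $\gamma\ne d/2$, and up to a factor $\log n$ for $\gamma=d/2$.

\begin{remark}
Proposition~\ref{prop:key} also yields the interpolation inequality of \citet{S24}, without its logarithm. Let $1\le\gamma\le\eta$, $t\le1$ and $\mu,\nu\in\PP(K)$. Convolving test functions with a smooth kernel of order $\lceil\eta\rceil$ and width $t$ gives $d_\gamma\le C_\eta(t^{\gamma-\eta}d_\eta+t^{\gamma-1}d_1)$. The proposition gives $d_1\le C_\eta(t^{1-\eta}d_\eta+t^{\beta+1})$. Taking $t^{\beta+\eta}=d_\eta/2$, we obtain $d_\gamma\le C_\eta d_\eta^{(\beta+\gamma)/(\beta+\eta)}$. We do not use this inequality.
\end{remark}

\appendix

\section{Properties of the estimator}

\subsection{Technical lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $B(0,\rho)$ be the largest ball centred at $0$ in the open domain of $\phi_x^{-1}$. On this ball $\phi_x^{-1}$ is $K$-Lipschitz. If $K\rho<1/K$, the image of the ball is relatively compact in $\M\cap B(x,1/K)$. The domain then contains the closed ball, which contradicts maximality. Hence $\rho\ge K^{-2}$.

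The $u$-component $\tau$ of $\phi_x^{-1}$ satisfies $\tau(0)=0$ and $|\nabla\tau(0)^{-1}|\le\sqrt2$. By (Inv), it maps a ball $B(0,c)$ diffeomorphically onto a set containing $B(0,r_0)$, for some constant $r_0\le c\wedge K^{-1}$. Put $G=\phi_x^{-1}\circ\tau^{-1}$. If $x'=(u,y)\in\M\cap B(x,r_0)$, then $|\phi_x(x')|<c$ and $\tau(\phi_x(x'))=u$, so $x'=G(u)$. The area formula gives the claim with $a=(f\circ G)\Jac G$.

Since $G$ is $C$-Lipschitz and $a\ge c$, we have $\mu(B(x,t/2))\ge ct^d$ for $t\le1$. A maximal $t$-separated subset of $\M$ therefore has at most $Ct^{-d}$ points.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jackson}]
Let $\|f\|_s=1$ and $t=2^{-j}$. Let $T$ be the Taylor polynomial of $f$ of degree $\lceil s\rceil-1$ at a point $x$. Then $f-Q_jf=(f-T)-Q_j(f-T)$. The function $v\mapsto t^{-s}(f-T)(x+tv)$ has $s$-norm at most $C$ on any ball $B(0,R)$ of fixed radius. By \eqref{eq:Q}, so does $v\mapsto t^{-s}Q_j(f-T)(x+tv)$ on the unit ball. Since $x$ is arbitrary, $v\mapsto t^{-s}(f-Q_jf)(tv)$ has $s'$-norm at most $C$ on the whole space. Undoing the dilation costs a factor $t^{-s'}$.
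\end{proof}

\subsection{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

\begin{proof}
In this proof, constants may depend on $r,m,L$, but not on $\epsilon$ or $n$.

\textbf{The gluing is close to the identity.}
By (C1), $\|F_j-\Id\|_{\beta+1}\le C$. Let $H$ be a composition of at most $m$ of the maps $F_j$. For $x\in\Sigma$, (C3) gives $|F_j(H(x))-x|\le C|H(x)-x|+\epsilon$. By induction, $|H(x)-x|\le C\epsilon$. Thus $e=\pi_i\circ H\circ G_i-\Id$ satisfies $\|e\|_0\le C\epsilon$ and $\|e\|_2\le C$ on the ball $U$. Landau's inequality $\|\nabla e\|_0^2\le C\|e\|_0\|e\|_2$ then allows us to fix $\epsilon$ so that, for all such $H$ and all $i$,
\begin{equation}\label{eq:close}
|H(x)-x|<r/2\ \text{ on }\Sigma,\qquad\pi_i\circ H\circ G_i-\Id\ \text{ is $\tfrac1{10}$-Lipschitz on }U.
\end{equation}
In particular $|\Phi_i(u)-\Phi_i(u')|\ge\frac9{10}|u-u'|$ on $U$. So $\Phi_i$ embeds $U$, with $\|\Phi_i\|_{\beta+1}\le C$ and $c\le\Jac\Phi_i\le C$ there.

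\textbf{Near a centre, one patch contains all the others.}
Let $\M_\theta=F(\Sigma)$. We claim that
\begin{equation}\label{eq:onepatch}
\M_\theta\cap B(z_i,3r)\subset\Phi_i(B(0,5r)).
\end{equation}
Let $x\in\Sigma$ satisfy $|F(x)-z_i|<3r$, and let $H=F_{i-1}\circ\dots\circ F_1$. By \eqref{eq:close}, $|H(x)-z_i|<4r$. By \eqref{eq:close} and (Inv), the image of $B(0,5r)$ under $\pi_i\circ H\circ G_i$ contains $B(0,4r)$. Hence there is $u\in B(0,5r)$ such that $H(G_i(u))$ and $H(x)$ have the same image under $\pi_i$. By (C2) and \eqref{eq:close}, both points lie in $B(z_i,7r)$, where $F_i=G_i\circ\pi_i$. They therefore have the same image under $F_i$. Applying the remaining maps gives $F(x)=\Phi_i(u)$, which proves \eqref{eq:onepatch}.

\textbf{The manifold condition.}
Let $x\in\M_\theta$. By (C3) and \eqref{eq:close}, $|x-z_i|<2r$ for some $i$. By \eqref{eq:onepatch}, $x=\Phi_i(u_0)$ with $|u_0|<5r$, and $\M_\theta$ coincides with $\Phi_i(U)$ in $B(x,r)$. Hence the compact set $\M_\theta\subset B(0,K+2r)$ is a $d$-dimensional submanifold without boundary.

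The differential $\nabla\Phi_i(u_0)$ takes its values in $T_x\M_\theta$, so $\tau=\phi_x\circ\Phi_i$ satisfies $|\nabla\tau(u_0)^{-1}|\le10/9$. By (Inv), $\tau$ is invertible on a ball $B(u_0,c)$, and $\Xi=\Phi_i\circ\tau^{-1}$ is defined on a ball $B(0,c')$, with $\|\Xi\|_{\beta+1}\le C$. For a large constant $K'\geq1/c'$, the lower Lipschitz bound on $\Phi_i$ gives $\M_\theta\cap B(x,1/K')\subset\Phi_i(B(u_0,c))$. On $\M_\theta\cap B(x,1/K')$, the map $\phi_x$ is thus a diffeomorphism whose inverse is a restriction of $\Xi$. This is Definition~\ref{def:man}.

\textbf{The density condition.}
Each $\Phi_j(U)$ is open in $\M_\theta$, as both have dimension $d$. By the area formula, $\mu_\theta$ has density $Z_\theta^{-1}\sum_jf_j$, where
\[
f_j=\frac{\omega b_j}{\Jac\Phi_j}\circ(\pi_j\circ\Phi_j)^{-1}\circ\pi_j\ \text{ on }\Phi_j(U),\qquad f_j=0\ \text{ elsewhere.}
\]
All the $f_j$ are nonnegative, and $f_i(x)\ge c$ because $\omega(u_0)=1$. By \eqref{eq:close} and (Inv), $\|f_j\circ\Xi\|_\beta\le C$ on the open set $A=\Xi^{-1}(\Phi_j(U))$. Since $\omega$ has compact support in $U$, the function $f_j\circ\Xi$ vanishes near every boundary point of $A$ in $B(0,c')$. Any segment that leaves $A$ meets such a point, so the bound holds on all of $B(0,c')$. As $c\le Z_\theta\le C$, Definition~\ref{def:dens} holds after enlarging $K'$.
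\end{proof}

\section{Proofs of the statistical results}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

\begin{proof}
Put $\sigma=\mu-\nu$. We may assume that $t$ is below a small constant, since otherwise $\tilde D=0$ works. We first prove a local statement.

\textbf{Claim.} \emph{Let $\varphi$ be $1$-Lipschitz and vanish outside a ball $B(z,t)$. There is a smooth function $\tilde\varphi$, supported in $B(z,Ct)$, such that}
\begin{equation}\label{eq:local}
|\sigma(\varphi)|\le\sigma(\tilde\varphi)+Ct^{d+\beta+1},\qquad\|\nabla^k\tilde\varphi\|_0\le C_kt^{1-k}\quad(k\ge0).
\end{equation}

Note that $|\varphi|\le t$. If one of the two supports misses $B(z,2t)$, then $\sigma$ has constant sign on this ball, and $\tilde\varphi=\pm t\chi((\cdot-z)/t)$ works. Otherwise, pick a point of each support in $B(z,2t)$, and let $T,\bar T$ be the tangent spaces at these points.

\textbf{A common plane.}
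The singular value decomposition gives orthonormal bases $(e_i)$ of $T$ and $(\bar e_i)$ of $\bar T$ with $\langle e_i,\bar e_j\rangle=0$ for $i\ne j$ and $\langle e_i,\bar e_i\rangle\ge0$. The vectors $e_i+\bar e_i$ are mutually orthogonal, and each makes an angle at most $\pi/4$ with $e_i$ and with $\bar e_i$. Take orthonormal coordinates $(u,y)$ with origin $z$, whose $u$-plane is spanned by these vectors. Then $|y|\le|u|$ on both $T$ and $\bar T$. By Lemma~\ref{lem:graph} and a translation, on $B(z,r_0/2)$ we have
\[
\mu=(u,g(u))_\#(a\,du),\qquad\nu=(u,\bar g(u))_\#(\bar a\,du),
\]
with the bounds of that lemma. Both graphs are $C$-Lipschitz and meet $B(z,2t)$. Hence $|g|,|\bar g|\le C_\star t$ on $B=B(0,t)\subset\R^d$, for a constant $C_\star$.

\textbf{Reduction to two moments.}
Consider the function
\[
w=\big(t(a-\bar a),\ ag-\bar a\bar g\big):\ B\to\R\times\R^{p-d}.
\]
Since $\bar a(g-\bar g)=(ag-\bar a\bar g)-(a-\bar a)g$, we have
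\begin{equation}\label{eq:w}
|\sigma(\varphi)|=\Big|\int_B\varphi(u,g)\,a-\varphi(u,\bar g)\,\bar a\Big|\le\int_Bt|a-\bar a|+\bar a|g-\bar g|\le C\int_B|w|.
\end{equation}
Let $P$ and $R$ be the Taylor polynomials of $a$ and $g$ at $0$, of degrees $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$. On $B$, both $t(a-P)$ and
\[
ag-PR=(a-P)g+P(g-R)
\]
are $O(t^{\beta+1})$, because $g=O(t)$. The same holds for $\bar a$ and $\bar g$. So there is a vector-valued polynomial $q$, of degree at most $2\lceil\beta\rceil$, with $|w-q|\le Ct^{\beta+1}$ on $B$.

\textbf{A smooth test function.}
Put $\xi(u)=\chi(2u/t)\,q(u)/\sup_B|q|$, with $\xi=0$ if $q=0$. Rescale $B$ to the unit ball and use the equivalence of norms on polynomials of bounded degree. This gives
\[
\|\nabla^k\xi\|_0\le C_kt^{-k},\qquad\int_B|q|\le C\int_B\langle\xi,q\rangle.
\]
Replacing $q$ by $w$ on both sides of the second inequality, we get
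\begin{equation}\label{eq:xi}
\int_B|w|\le C\int_B\langle\xi,w\rangle+C't^{d+\beta+1}.
\end{equation}
Now let
\[
\varphi_0(u,y)=\big\langle\xi(u),(t,y)\big\rangle\ \chi\Big(\frac y{C_\star t}\Big).
\]
This function is supported in $B(z,Ct)\subset B(z,r_0/2)$ and satisfies $\|\nabla^k\varphi_0\|_0\le C_kt^{1-k}$. The cut-off in $y$ equals $1$ on both graphs over $B$, so $\sigma(\varphi_0)=\int_B\langle\xi,w\rangle$. By \eqref{eq:w} and \eqref{eq:xi}, a constant multiple of $\varphi_0$ satisfies \eqref{eq:local}. This proves the claim.

\textbf{Summation.}
Let $D_t$ be a mollification of $D$ at scale $t$. Then $\|D-D_t\|_0\le Ct$ and $\|D_t\|_s\le C_st^{1-s}$ for $s\ge1$. Take a partition of unity by $C/t$-Lipschitz functions supported in the balls $B(z,t)$, where $z$ ranges over a lattice of mesh $ct$. It splits $D-D_t$ into $C$-Lipschitz pieces $\varphi_z$ supported in these balls. By Lemma~\ref{lem:graph}, at most $Ct^{-d}$ of the balls meet $\supp\mu\cup\supp\nu$.

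Apply the claim, rescaled by a constant, to the corresponding pieces, and put $\tilde D=D_t+\sum_z\tilde\varphi_z$. The errors in \eqref{eq:local} add up to at most $Ct^{\beta+1}$. The supports of the $\tilde\varphi_z$ have bounded overlap, so $\|\tilde D\|_s\le C_st^{1-s}$ for $s\ge1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

\begin{proof}
Put $\sigma=\mu-\nu$ and omit the arguments $(\mu,\nu)$ of the metrics. Let $1\le\gamma\le d$. Write $Q_JD=\sum_{j=0}^J(Q_j-Q_{j-1})D$, with $Q_{-1}=0$. The $j$-th term lies in $V_j$, and by Lemma~\ref{lem:jackson} it is bounded by $C2^{-j\gamma}\|D\|_\gamma$. It is fixed by $Q_j$, so by \eqref{eq:Q} its coefficients obey a bound of the same form. It is therefore $C2^{j(d/2-\gamma)}\|D\|_\gamma$ times an element of $\D$. This gives the first inequality below, and Lemma~\ref{lem:jackson} with $s'=1$ gives the second:
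\begin{equation}\label{eq:two}
|\sigma(Q_JD)|\le C\|D\|_\gamma\,S_\gamma\,d_\D,\qquad|\sigma(D-Q_JD)|\le C\|D\|_\gamma\,h^{\gamma-1}d_1.
\end{equation}
Apply them to the function $\tilde D$ of Proposition~\ref{prop:key}, the first with $\gamma=1$ and the second with $\gamma=2$. For every $t>0$ we obtain
\[
d_1\le C\Big(S_1d_\D+\frac ht\,d_1+t^{\beta+1}\Big).
\]
With $t=2Ch$, the middle term is absorbed in the left side, and $d_1\le C(S_1d_\D+h^{\beta+1})$. Insert this in \eqref{eq:two}. Since $h^{\gamma-1}S_1\le S_\gamma$ and $h^{\gamma-d/2}\le S_\gamma$,
\[
d_\gamma\le C\big(S_\gamma d_\D+h^{\gamma-1}S_1d_\D+h^{\beta+\gamma}\big)\le CS_\gamma\big(d_\D+h^{\beta+d/2}\big).
\]
For $\gamma>d$, use $d_\gamma\le Cd_d$ and $S_d\le2\le2S_\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

\begin{proof}
\textbf{Exact decomposition.}
When Lemma~\ref{lem:graph} is applied with the tangent space as $u$-plane, $|g(u)|\le C|u|^2$. Fix a constant $r\le(r_0\wedge1)/30$ so small that this gives $|g|\le r/2$ on $\overline U$. By the same lemma, there is a constant $m$ such that $\M^\star$ is covered by $m$ balls $B(z_i,r/2)$ with $z_i\in\M^\star$, repetitions being allowed. Let $O_i$ map $\R^d\times\{0\}$ onto $T_{z_i}\M^\star$. The lemma provides charts $G_i^\star(u)=z_i+O_i(u,g_i^\star(u))$ and densities $a_i^\star$ on $B(0,30r)$.

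The smooth function $\omega_i(x)=\omega(\pi_i(x))\chi((x-z_i)/12r)$ vanishes outside $B(z_i,24r)$ and satisfies $\omega_i\circ G_i^\star=\omega$. The sum $\Omega=\sum_i\omega_i$ lies in $[1,m]$ on $\M^\star$. Therefore
\begin{equation}\label{eq:decomp}
\mu^\star=\sum_i\frac{\omega_i}{\Omega}\,\mu^\star=\sum_i(G_i^\star)_\#(\omega b_i^\star\,du),\qquad b_i^\star=\frac{a_i^\star}{\Omega\circ G_i^\star},
\end{equation}
with $\|b_i^\star\|_\beta\le C$ and $b_i^\star\ge c$ on $B(0,30r)$.

\textbf{Spline approximation.}
Put $g_i=Q_{J'}(\chi(\cdot/14r)g_i^\star)$ and $b_i=Q_{J'}(\chi(\cdot/14r)b_i^\star)$. Their components belong to $W$, by \eqref{eq:Q} and $28r<1$. Let $\theta^\star=(z_i,O_i,g_i,b_i)_i$. By Lemma~\ref{lem:jackson}, we can fix a constant $L$ such that $\|g_i\|_{\beta+1}\le L/2$, $\|b_i\|_\beta\le L/2$ and $b_i^\star\ge3/L$. The same lemma gives
\begin{equation}\label{eq:err}
|g_i-g_i^\star|+|b_i-b_i^\star|\le C2^{-J'\beta}\le Cn^{-1/2}\quad\text{on }B(0,14r).
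\end{equation}
So (C1) holds, and (C2) holds for large $n$.

Let $x\in\M^\star$. If $|x-z_j|\ge14r$, then $F_j(x)=x$. Otherwise $x=G_j^\star(\pi_j(x))$, and \eqref{eq:err} gives $|F_j(x)-x|\le Cn^{-1/2}$. Being $C$-Lipschitz, $F_j$ thus moves any point at distance $O(n^{-1/2})$ from $\M^\star$ by $O(n^{-1/2})$. For $u\in\overline U$, the point $G_i(u)$ lies within $Cn^{-1/2}$ of $G_i^\star(u)\in\M^\star$. This proves both parts of (C3) for $n\ge n_0(\epsilon)$. After $m$ steps, it also gives $|\Phi_i-G_i^\star|\le Cn^{-1/2}$ on $U$.

Comparing with \eqref{eq:decomp}, we get $|Z_{\theta^\star}\mu_{\theta^\star}(D)-\mu^\star(D)|\le Cn^{-1/2}$ whenever $\|D\|_1\le1$. The choice $D=1$ gives $|Z_{\theta^\star}-1|\le Cn^{-1/2}$, and the result follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

\begin{proof}
\textbf{The latent grid.}
Let $s=\beta\wedge(d/2)\ge1$, so that $\delta^s=n^{-1/2}$. For $\|D\|_s\le1$, the function $\varphi=(D\circ\Phi_i)\,\omega b_i$ is supported in $U$ and satisfies $\|\varphi\|_s\le C$. The function
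\[
\Pi(v)=\delta^d\sum_{k\in\Z^d}\varphi(v+\delta k)-\int\varphi
\]
is $\delta\Z^d$-periodic, and $\|\Pi\|_s\le C$ because the sum has $O(\delta^{-d})$ nonzero terms. The function $\Pi$ and its partial derivatives of order less than $s$ have mean zero, so each of them vanishes somewhere in every period cell. Descending from the top order, we find that the derivatives of order $l<s$ are $O(\delta^{s-l})$. The quadrature error $\Pi(0)$ is thus $O(n^{-1/2})$. The case $D=1$ controls the normalization, since $Z_\theta\ge c$. Hence $d_s(\tilde\mu_\theta,\mu_\theta)\le Cn^{-1/2}$, and \eqref{eq:Dle} concludes.

\textbf{The sample.}
We have $d_\D(\mu_n,\mu^\star)=\max_{j\le J}Y_j$, where $Y_j=2^{-jd/2}\sum_k|(\mu_n-\mu^\star)(\psi_{jk})|$. By Lemma~\ref{lem:graph}, at most $C2^{jd}$ of the supports of the $\psi_{jk}$ meet $\M^\star$. Since $\sum_k\psi_{jk}^2\le1$, the Cauchy--Schwarz inequality gives
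\[
\E Y_j\le C\Big(\frac1n\sum_k\mu^\star(\psi_{jk}^2)\Big)^{1/2}\le Cn^{-1/2}.
\]
Changing one observation changes $Y_j$ by at most $2\cdot2^{-jd/2}/n$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM} bounds the variance by half the sum of the $n$ squared changes, so $\operatorname{Var}Y_j\le2\cdot2^{-jd}/n$. Therefore
\[
\E\max_jY_j\le\max_j\E Y_j+\sum_j(\operatorname{Var}Y_j)^{1/2}\le Cn^{-1/2}.\qedhere
\]
\end{proof}

\section{Complements}

\subsection{Imposing the constraints on a grid}\label{app:grid}

The proof of Theorem~\ref{thm:main} is unchanged if $\Theta$ is replaced by a subset that contains the parameters $\theta^\star$ of Section~\ref{app:approx}. For large $n$, these satisfy (C1)--(C3) with $L/2$, $2r/3$ and $\epsilon/2$ in place of $L$, $r$ and $\epsilon$ on the right-hand sides. Impose these tighter inequalities, but let the latent variable in each supremum range only over a dyadic grid of mesh $c2^{-J'}$. Only $O(N)$ nodes meet the supports of the functions of $W$. We check that, for a small constant $c$, the resulting set is contained in $\Theta$.

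After rescaling, the restrictions of functions of $W$ to blocks of $2^d$ adjacent dyadic cubes of side $2^{-J'}$ lie in one fixed finite-dimensional space. By compactness, the grid computes each sup norm and each H\"older seminorm of their derivatives on such a block, up to a factor that tends to $1$ as $c\to0$. For two points more than $2^{-J'}$ apart, moving them to the grid changes an $\alpha$-H\"older quotient by at most $Cc^\alpha$ times the seminorm. So for small $c$ the grid norms are at least half the true norms, and (C1) holds. The quantities in (C2) and (C3) are then $C$-Lipschitz in the latent variable, so these conditions hold as well.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $\nu_0$ be the uniform law on a unit $d$-sphere centred at the origin. For $n^{-1/(2\beta+d)}\le t\le1$, take a maximal $t$-separated family $(x_k)$ on the sphere, which has of order $t^{-d}$ points. Let $e_k$ be a unit tangent vector at $x_k$. The functions
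\[
\varphi_k(x)=t^{-1}\langle x-x_k,e_k\rangle\,\chi(5(x-x_k)/t)
\]
have disjoint supports. They satisfy $\nu_0(\varphi_k)=0$ by symmetry, $\nu_0(\varphi_k^2)\asymp t^d$, and $\|\sum_k\pm\varphi_k\|_s\le C_st^{-s}$.

Put $\kappa=c(nt^d)^{-1/2}\le ct^\beta$, and for signs $\zeta=(\zeta_k)$ let $\nu_\zeta=(1+\kappa\sum_k\zeta_k\varphi_k)\nu_0$. For small $c$ and large $K$, these measures belong to $\PP(K)$. Two of them that differ in one sign have Kullback--Leibler divergence at most $C\kappa^2t^d\le1/n$. By Pinsker's inequality, their $n$-fold products are at total variation distance at most $1/\sqrt2$. Testing against $\sum_k\pm\varphi_k$ gives
\[
d_\gamma(\hat\nu,\nu_\zeta)\ge c_\gamma t^\gamma\sum_k\big|\hat\nu(\varphi_k)-\kappa\zeta_k\nu_0(\varphi_k^2)\big|.
\]
Average over $\zeta$, as in Assouad's lemma \citep[Section 2.7]{Tsybakov}. By the total variation bound, each term of the sum has mean at least $c\kappa t^d$. The maximal risk is therefore at least $c_\gamma t^\gamma\kappa\geq c'_\gamma n^{-1/2}t^{\gamma-d/2}$. The choices $t=1$ and $t=n^{-1/(2\beta+d)}$ give the two terms of the bound.
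\end{proof}

\end{document}
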